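# Two Ranks Govern the Minimax Label Complexity of Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, for every VC class, the leading behavior of the minimax label complexity of active learning as the excess error $\varepsilon$ tends to zero, in the realizable case and under bounded and benign noise. The answer is expressed through two integers, the *threshold rank* $k_T$ and the *needle rank* $k_N$.

When the star number $\mathfrak s$ is finite, every pool can be labeled by $O(\mathfrak s^3\log \mathfrak s)$ ordinary binary searches in expectation. Distribution-free exponential savings therefore always reduce to binary search. The realizable label complexity is $k_T\log_2(1/\varepsilon)+O(1)$. Under bounded noise, label requests attain both the capacity and the dispersion of the binary symmetric channel, for every marginal distribution.

When the star number is infinite, the realizable label complexity is $k_N/\varepsilon$ up to factors independent of the class. The same rank governs bounded noise and the low-noise Tsybakov regime. It never exceeds the number of real parameters of a semi-algebraic class, and it can be far smaller than the VC dimension.

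**Keywords:** Active Learning, Minimax Analysis, Star Number, Binary Search, Channel Capacity, Sample Complexity

## 1. Introduction

Unlabeled examples are often plentiful, while each label must be paid for. A pool-based active learner inspects a large unlabeled sample and buys labels one at a time, choosing each request in light of the earlier answers. Its *label complexity* is the number of labels it needs to reach excess error $\varepsilon$.

Two examples mark out the possibilities. Thresholds on a line are learned by binary search with about $\log_2(1/\varepsilon)$ labels. Intervals need about $1/\varepsilon$ labels, because the learner must first find a rare positive point, like a needle in a haystack. This article shows that these two examples account for every VC class. In the low-noise settings studied here, the asymptotic label complexity counts the independent needles that a class contains or, if there are none, its independent thresholds.

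### 1.1 The Prior Literature on Minimax Active Learning

Following Cohn, Atlas and Ladner (1994) and Dasgupta (2005), Hanneke and Yang (2015) identified the *star number* $\mathfrak s$ as the quantity separating the two behaviors. For an infinite class of finite VC dimension $d$, the realizable label complexity has order $\log(1/\varepsilon)$ if $\mathfrak s<\infty$, and order $1/\varepsilon$ otherwise. They also proved bounds for several noise models. Hanneke (2025) later obtained the optimal noise-dependent term for agnostic learning.

These results leave the leading coefficient of a given class undetermined. With $\mathfrak s=\infty$, for instance, the coefficient of $1/\varepsilon$ may have order $1$ or order $d$. Hanneke and Yang showed by examples that closing such gaps requires new complexity measures. They also asked for the minimax label complexity under a fixed marginal distribution.

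For finite star number, the closest work is that of Zhou, Rong and Lin (2027). They prove that bounded star number is necessary and sufficient for noiseless queries on every finite pool to match prefix-code lengths up to an additive constant. With noise, sharp constants are known for thresholds (Burnashev and Zigangirov, 1974; Gretta and Price, 2024).

### 1.2 Our Contributions

- A class has finite star number exactly when a bounded number of binary searches labels every pool. The expected number needed is polynomial in $\mathfrak s$.
- For every such class and every marginal, we find the first two terms of the label complexity under bounded noise, with exact constants.
- The growth function of such a class is $\Theta(m^{k_T})$ for an integer $k_T$. This integer gives the exact leading coefficient of the distribution-free label complexity.
- For every VC class with infinite star number, we determine the asymptotic label complexity up to class-independent factors, with no logarithmic losses. This covers the realizable case, bounded noise, benign noise, and Tsybakov noise with $\alpha>1/2$.
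- For semi-algebraic classes, including ReLU networks, the coefficient of $1/\varepsilon$ is bounded by a constant times the number of parameters. In passive learning it is proportional to the VC dimension.

### 1.3 Outline

Sections 2 and 3 fix the setting, and Section 4 introduces the ranks. Section 5 states the results. Sections 6 and 7 compare them with passive learning and with earlier work. The proofs are in the appendices.

## 2. Definitions

Let $\mathbb C$ be a class of at least three classifiers $\mathcal X\to\{-1,+1\}$, with VC dimension $d<\infty$. The data $(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d., with marginal $P$ on $\mathcal X$. We write $\operatorname{er}(h)=\mathbb P(h(X)\ne Y)$.

We use the protocol and measurability conventions of Hanneke and Yang (2015). An algorithm sees the whole sequence $X_1,X_2,\dots$, requests labels sequentially, and returns a classifier, not necessarily in $\mathbb C$. Fix $\delta\in(0,1/24]$ throughout.

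**Definition 1.** For a set $\mathbb D$ of joint distributions, $\Lambda_{\mathbb D}(\varepsilon)$ is the least $n$ for which some algorithm making at most $n$ requests achieves
$$\operatorname{er}(\hat h)\le\inf_{h\in\mathbb C}\operatorname{er}(h)+\varepsilon$$
with probability at least $1-\delta$ under every member of $\mathbb D$. We write $\Lambda_{\mathbb D}(\varepsilon;P)$ when $\mathbb D$ is restricted to distributions with marginal $P$.

For a set $V$ of classifiers, $\operatorname{DIS}(V)$ is the set of points on which two of its members differ. For finite $U\subseteq\mathcal X$, let $\mathbb C[U]$ be the set of restrictions of $\mathbb C$ to $U$. The growth function is $\Pi(m)=\max_{|U|\le m}|\mathbb C[U]|$.

Let $\mathrm B_P(h,r)=\{g\in\mathbb C:P(g\ne h)\le r\}$. The packing number $M_P(\varepsilon)$ is the largest size of a subset of $\mathbb C$ whose pairwise distances $P(g\neq h)$ exceed $\varepsilon$.

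Points $x_1,\dots,x_t$ form a *star set* if there are $h_0,\dots,h_t\in\mathbb C$ such that, among these points, $h_i$ differs from $h_0$ only at $x_i$, for each $i\ge1$. The star number $\mathfrak s$ is the supremum of the sizes of star sets. It satisfies $\mathfrak s\ge d$.

We write $\log$ for the base-two logarithm. The symbols $\lesssim$ and $\asymp$ hide factors depending **only on $\delta$**. Unless stated otherwise, $O(\cdot)$ may also depend on the class and on the parameters $\beta,a,\alpha$ below, but never on $\varepsilon$ or $\nu$.

## 3. Noise Models

Let $f^\star$ be the Bayes classifier and let $\gamma(x)=|\mathbb E[Y\mid X=x]|$. Then
$$\operatorname{er}(h)-\operatorname{er}(f^\star)=\int_{\{h\ne f^\star\}}\gamma\,dP.$$
The first four models below require $f^\star\in\mathbb C$.

- **Realizable case**, $\mathrm{RE}$: $\gamma=1$ almost surely.
- **Bounded noise**, $\mathrm{BN}(\beta)$, for $0<\beta<1/2$: $\gamma\ge1-2\beta$ almost surely.
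- **Tsybakov noise**, $\mathrm{TN}(a,\alpha)$, for $a\ge1$ and $0<\alpha<1$: $P(\gamma\le u)\le(Au)^{\alpha/(1-\alpha)}$ for all $u>0$, where $A=(a\alpha^\alpha(1-\alpha)^{1-\alpha})^{1/\alpha}$.
- **Benign noise**, $\mathrm{BE}(\nu)$: $\operatorname{er}(f^\star)\le\nu$.
- **Agnostic noise**, $\mathrm{AG}(\nu)$: $\inf_{h\in\mathbb C}\operatorname{er}(h)\le\nu$.

These parameters agree with those of Hanneke and Yang. For $a\ge4$ and $\alpha>1/2$, we have $A\ge2$ and $a^{1/\alpha}/4\le A\le a^{1/\alpha}$.

## 4. Two Combinatorial Complexity Measures

**Definition 2.** Consider distinct points $x_{i,j}$, where $1\le i\le k$ and $1\le j\le t$.

- They form a *threshold grid* of rank $k$ and side $t$ if, for every $u\in\{0,\dots,t\}^k$, some $h\in\mathbb C$ has $h(x_{i,j})=+1$ exactly when $j\le u_i$.
- They form a *needle grid* of rank $k$ and side $t$ if there are labels $y_{i,j}$ such that, for every $u\in\{0,\dots,t\}^k$, some $h\in\mathbb C$ has $h(x_{i,j})\ne y_{i,j}$ exactly when $j=u_i$.

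The *threshold rank* $k_T$ is the largest $k\ge0$ for which threshold grids of rank $k$ exist with every side. The *needle rank* $k_N$ is defined in the same way from needle grids.

**Remark.** A grid of side $1$ is shattered, so both ranks are at most $d$. A needle grid of rank $1$ is a star set, so $k_N\ge1$ exactly when $\mathfrak s=\infty$. Each grid carries $(t+1)^k$ labelings on $kt$ points. Hence $\Pi(m)=O(m^W)$ implies $k_T,k_N\le W$.

**Examples.** Intervals of width at least $w\in(0,1)$ on $[0,1]$ have $\mathfrak s\asymp1/w$ and $k_T=2$. Decision stumps on $\mathbb R^p$ have finite star number and $k_T=1$ for every $p$.

The subsets of $\mathbb N$ of size at most $d$ have $k_N=d$. The class consisting of all subsets of $\{1,\dots,d\}$ and all singletons has $k_N=1$. These last two classes are the ones with which Hanneke and Yang spanned their gaps.

## 5. Main Results

Let $V$ be the set of classifiers consistent with the labels known so far, and put $V_x=\{h\in V:h(x)=+1\}$. A *chain* is a sequence of pool points with $V_{x_1}\subseteq\dots\subseteq V_{x_r}$. Every remaining classifier is a threshold along a chain. A *binary search* is the operation of finding all the labels of one chain.

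**Theorem 3.** Suppose $\mathfrak s<\infty$, and put $\sigma=2\mathfrak s+2$ and $B=\sigma^3\ln\sigma$. There is a randomized procedure that, for every finite pool $U$ and every target $f\in\mathbb C[U]$, determines $f$ using $N$ binary searches, where
$$N\le\sigma^\sigma\ \text{always},\qquad \mathbb EN\le B,\qquad \mathbb E\,4^N\le e^{3B}.$$
Conversely, on a star set of size $t$, determining the labels requires at least $t/2$ binary searches for some target.

For the next theorem, let
$$\kappa=1+\beta\log\beta+(1-\beta)\log(1-\beta),\qquad v=\beta(1-\beta)\log^2\frac{1-\beta}{\beta}.$$
These are the capacity and dispersion of the binary symmetric channel. With $\Phi$ the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$, define
$$\Psi(L)=\frac L\kappa+z\sqrt{\frac{vL}{\kappa^3}}.$$

**Theorem 4.** Suppose $\mathfrak s<\infty$. For every marginal $P$ and every $\varepsilon\in(0,1)$, writing $L=\log M_P(\varepsilon)$,
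$$
\begin{aligned}
\Lambda_{\mathrm{RE}}(\varepsilon;P)&=L+O(1),\\
\Lambda_{\mathrm{BN}(\beta)}(\varepsilon;P)&=\Psi(L)+O(\log(L+2)),\\
\Lambda_{\mathrm{AG}(\nu)}(\varepsilon;P)&\le L+c_\delta\, d\,\frac{\nu^2}{\varepsilon^2}+O(1).
\end{aligned}
$$
The implied constants depend only on $\mathfrak s$, $\delta$ and, in the second line, $\beta$. The constant $c_\delta$ depends only on $\delta$.

**Theorem 5.** Suppose $\mathfrak s<\infty$. Then $\Pi(m)=\Theta(m^{k_T})$. The three formulas of Theorem 4 hold for the distribution-free label complexities with $L=k_T\log(1/\varepsilon)$, with implied constants that may depend on $\mathbb C$. In particular,
$$\Lambda_{\mathrm{RE}}(\varepsilon)=k_T\log\frac1\varepsilon+O(1),\qquad
\lim_{\varepsilon\to0}\frac{\Lambda_{\mathrm{BN}(\beta)}(\varepsilon)}{\log(1/\varepsilon)}=\frac{k_T}{\kappa}.$$

**Theorem 6.** Suppose $\mathfrak s=\infty$. Fix $\beta\in(0,1/2)$, $a\ge4$ and $\alpha\in(1/2,1)$. For all sufficiently small $\varepsilon$, and all $\nu\in[0,1/4]$,
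$$\Lambda_{\mathrm{RE}}(\varepsilon)\asymp\frac{k_N}{\varepsilon},\qquad
\Lambda_{\mathrm{BN}(\beta)}(\varepsilon)\asymp\frac{k_N}{(1-2\beta)\varepsilon},\qquad
\Lambda_{\mathrm{BE}(\nu)}(\varepsilon)\asymp d\,\frac{\nu^2}{\varepsilon^2}+\frac{k_N}{\varepsilon},$$
and
$$\frac{k_Na^{1/\alpha}}{\varepsilon}\lesssim\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon)\lesssim\frac{k_Na^{1/\alpha}}{(2\alpha-1)\varepsilon}.$$

Under benign noise, the two cases combine into one formula.

**Corollary 7.** For every infinite VC class, all sufficiently small $\varepsilon$, and all $\nu\in[0,1/4]$,
$$\Lambda_{\mathrm{BE}(\nu)}(\varepsilon)\asymp d\,\frac{\nu^2}{\varepsilon^2}+\frac{k_N}{\varepsilon}+k_T\log\frac1\varepsilon.$$

**Labels versus arbitrary questions.** The lower bounds in Theorem 4 also hold for a learner that may ask any yes/no question about the target, with the answers flipped at rate $\beta$ in the noisy case. When $\mathfrak s<\infty$, such questions therefore improve neither the first nor the second term of the label complexity.

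**The transition at $\alpha=1/2$.** For $\alpha\le1/2$, Hanneke and Yang showed that the VC dimension determines the Tsybakov label complexity up to logarithms. When $\mathfrak s=\infty$, Theorem 6 shows that the VC dimension leaves the leading term as soon as $\alpha>1/2$.

**Scope.** Theorems 3 and 4 are uniform over classes of a given star number. Theorems 5 and 6 are asymptotic for a fixed class, and the required $\varepsilon$ may be very small. Some dependence on the class is unavoidable, since every finite class has both ranks zero. We make no claims about running time or the number of unlabeled examples.

### 5.1 The Strategy behind Theorems 3 and 6

For Theorem 3, we search a longest chain. Every point whose label remains unknown failed to fit into that chain, and some classifier witnesses this failure. A few witnesses cover all such points, and each witness lengthens the stars among the points it covers. The pool thus splits into a few parts with smaller stars. Recursion produces exponentially many chains, but when they are visited in random order almost all can be skipped.

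For Theorem 6, we first find a rough approximation $h_0$ to the target. Since large needle grids of rank $k_N+1$ do not exist, a random $(k_N+1)$-tuple rarely lies in the set where a nearby classifier differs from $h_0$. As a result, $k_N$ discovered mistakes confine the remaining mistakes to a region of mass $O(\varepsilon^c)$, where learning is cheap. A sequential test finds these mistakes under noise without losing a logarithm.

## 6. Comparison to Passive Learning

The realizable sample complexity of passive learning is $\asymp d/\varepsilon$ (Ehrenfeucht et al., 1989; Hanneke, 2016). For a class with infinite star number, the asymptotic advantage of active learning is therefore $\asymp d/k_N$.

**Corollary 8.** Suppose $\mathbb C$ is defined by a fixed Boolean combination of polynomial inequalities in the input and $W$ real parameters. Then
$$\limsup_{\varepsilon\to0}\varepsilon\Lambda_{\mathrm{RE}}(\varepsilon)\lesssim W.$$

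Indeed, Warren's (1968) bound on sign patterns gives $\Pi(m)=O(m^W)$. Thus $k_N\le W$, and Theorems 5 and 6 apply.

This includes ReLU networks of any fixed architecture. There are such networks with $W$ parameters, depth $D$, and VC dimension $\Omega(WD\log(W/D))$ (Bartlett et al., 2019). Active learning removes this depth factor from the leading term, even under worst-case distributions.

## 7. Connections to the Prior Literature on Active Learning

The table compares coefficients as $\varepsilon\to0$, with $\delta$ and the noise parameters fixed. The middle column omits constant factors.

| Setting | Hanneke and Yang (2015) | This work |
|---|---|---|
| $\mathfrak s<\infty$, RE; coefficient of $\log(1/\varepsilon)$ | between $1$ and $\min\{\mathfrak s,\mathfrak sd/\log \mathfrak s\}$ | exactly $k_T$ |
| $\mathfrak s<\infty$, BN; coefficient of $\log(1/\varepsilon)$ | between $1$ and $\mathfrak s\operatorname{polylog}(1/\varepsilon)$ | exactly $k_T/\kappa$ |
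| $\mathfrak s=\infty$, RE, BN, or TN with $\alpha>1/2$; coefficient of $1/\varepsilon$ | between $1$ and $d\operatorname{polylog}(1/\varepsilon)$ | order $k_N$ |

**Coding and search.** The covering lower bound is due to Kulkarni, Mitter and Tsitsiklis (1993). Lemma 13 reproves the coding theorem of Zhou, Rong and Lin (2027) from Theorem 3, with an explicit constant. The first line of Theorem 4 should be regarded as a consequence of their result.

Our noisy search combines the embedding of Gilbert and Moore (1959) with the bisection rule of Horstein (1963). The function $\Psi$ is the normal approximation familiar from channel coding (Polyanskiy, Poor and Verdú, 2010).

**Combinatorial structure.** Atminas (2022) partitions bipartite graphs without large induced matchings or co-matchings into threshold pieces, with a doubly exponential bound on their number. We use his theorem to prove Theorem 5. Theorem 3 borrows his induction parameter, but uses a different decomposition, followed by backwards analysis (Seidel, 1993). Lemma 11 adapts the block argument of Marcus and Tardos (2004) and Klazar and Marcus (2007).

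**Finding needles.** Hanneke (2012) used probabilities of shattering random tuples to obtain target-dependent rates. Our use of random tuples is related, and obtains uniformity from the argument of Erdős (1964) for complete partite hypergraphs. Repeated querying with a sequential test goes back to Kääriäinen (2006). Its simulation by cells of a finite cover is due to Hanneke and Yang.

## 8. Conclusions

The star number decides whether the realizable label complexity has order $\log(1/\varepsilon)$ or $1/\varepsilon$. The threshold and needle ranks supply the coefficients, and continue to do so under the noise models above.

Our results do not give sharp coefficients for Tsybakov noise when $\mathfrak s<\infty$ or $\alpha\le1/2$, or for agnostic noise when $\mathfrak s=\infty$. We also do not know whether the expected number of searches in Theorem 3 can be made nearly linear in $\mathfrak s$.

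## Appendix A. Preliminary Lemmas

We split the pool into countably many independent infinite subsequences, so fresh data are always available. One subsequence is reserved for computing probabilities of sets as limiting frequencies. To run an algorithm *on a region* $R$, we give it the fresh points falling in $R$. Every algorithm stops if it exhausts its budget.

### A.1 Quoted Results

**(F1)** For $h\in\mathbb C$ and $r>0$, $P(\operatorname{DIS}(\mathrm B_P(h,r)))\le\mathfrak sr$ (Hanneke and Yang, 2015, Theorem 10).

**(F2)** For every $P$ and $r\in(0,1]$, $M_P(r)\le e(d+1)(2e/r)^d$ (Haussler, 1995).

**(F3)** For fixed failure probability, empirical risk minimization on $n$ examples has excess error $O(\sqrt{d/n})$ (Talagrand, 1994).

**(F4)** For any $\tau>0$, a finite unlabeled sample yields, with arbitrarily high probability, a finite $G\subseteq\mathbb C$ such that every member of $\mathbb C$ is within distance $\tau$ of $G$ (Hanneke and Yang, 2015, Lemma 21).

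**(F5)** For $a\ge1$, $\alpha\in(1/2,1)$ and $\varepsilon\in(0,1)$,
$$\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon)\lesssim\frac{da^{1/\alpha}}{\varepsilon}\operatorname{polylog}(2d/\varepsilon)$$
(Hanneke and Yang, 2015, Theorem 5 and the remarks following the theorems).

**(F6)** For $\varepsilon\in(0,1)$,
$$\Lambda_{\mathrm{AG}(\nu)}(\varepsilon)\lesssim d\,\frac{\nu^2}{\varepsilon^2}+\frac d\varepsilon\operatorname{polylog}(2d/\varepsilon)$$
(Hanneke, 2025). For $\nu\le1/4$ and $\varepsilon<1/48$, $\Lambda_{\mathrm{BE}(\nu)}(\varepsilon)\gtrsim d\nu^2/\varepsilon^2$ (Hanneke and Yang, 2015, Theorem 7).

**(F7)** For every $t$ there is $w$ with the following property. If neither a finite bipartite graph nor its bipartite complement has an induced matching of size $t$, then each side can be partitioned into $w$ parts so that no pair of parts contains an induced matching of size two (Atminas, 2022, Theorem 2.1).

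### A.2 Random Pools and Packings

**Lemma 9.** Suppose $\mathfrak s<\infty$. Let $U$ consist of $m$ independent points from $P$, let $f\in\mathbb C$ and $\xi\in(0,1)$, and put $L=\log M_P(\varepsilon)$. Let $V_{U,f}$ be the set of members of $\mathbb C$ agreeing with $f$ on $U$.

1. With probability at least $1-\xi$, we have $P(\operatorname{DIS}(V_{U,f}))\le\mathfrak s/(\xi(m+1))$.
2. There is a positive probability mass function $\mu$ on $\mathbb C[U]$, not depending on $f$, such that with probability at least $1-\xi$,
$$\log\frac1{\mu(f|_U)}\le L+1+d\log(1+\mathfrak sm\varepsilon/\xi).$$
3. For $K\ge1$, we have $M_P(\varepsilon)\le e(d+1)(2e\mathfrak sK)^dM_P(K\varepsilon)$.

**Proof.** Among $m+1$ points labeled by $f$, those whose labels are not determined by the others form a star set. Exchangeability gives $\mathbb EP(\operatorname{DIS}(V_{U,f}))\le\mathfrak s/(m+1)$. Markov's inequality proves part 1.

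The $\varepsilon$-balls around a maximum $\varepsilon$-packing cover $\mathbb C$. Choose one of these balls uniformly, and then choose uniformly among its restrictions to $U$. Let $\mu$ be the equal mixture of this law and the uniform law on $\mathbb C[U]$.

Fix a ball containing $f$. By (F1) and Markov's inequality, with probability at least $1-\xi$ its disagreement region contains at most $\mathfrak sm\varepsilon/\xi$ points of $U$. Sauer's lemma then bounds its number of restrictions by $(1+\mathfrak sm\varepsilon/\xi)^d$. This proves part 2.

For part 3, cover $\mathbb C$ by $M_P(K\varepsilon)$ balls of radius $K\varepsilon$. Condition $P$ on the disagreement region of one ball. By (F1), distances exceeding $\varepsilon$ within that ball become distances exceeding $1/(\mathfrak sK)$. Apply (F2). ∎

### A.3 Repeated Queries

A finite $G\subseteq\mathbb C$ partitions $\mathcal X$ into *cells*, according to the labels given by its members. Let $\bar\gamma(x)$ be the average of $\gamma$ over the cell of $x$.

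**Lemma 10.** Suppose $g\in G$ and $P(g\ne f^\star)\le\tau$. Take $m$ fresh points and, for each, $n$ further fresh points from its cell, called its *copies*. There are *ideal labels* for the copies with the following properties.

- Given the $m$ original points, the ideal labels are independent, and each ideal label for $x$ equals $g(x)$ with probability $(1+\bar\gamma(x))/2$.
- With probability at least $1-m(n+1)\tau$, the actual and ideal labels coincide, and $g=f^\star$ on the original points.

**Proof.** Give a copy $(X,Y)$ the ideal label $Yf^\star(X)g(X)$. Since $g$ is constant on cells, the first property holds. Each of the $m(n+1)$ points has marginal $P$, so the second follows by a union bound. ∎

### A.4 Lattice Sets without Grids

Say that $E\subseteq\mathbb Z^w$ has a *$(k,t)$-grid* if there are $k$ distinct coordinates, and a partition of each into $t$ intervals, such that the projection of $E$ meets all $t^k$ resulting boxes.

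**Lemma 11.** For all $w,t,k$ there is $c_k=c_k(w,t)$ such that every $E\subseteq\{0,\dots,n-1\}^w$ without a $(k+1,t)$-grid has $|E|\le c_kn^k$.

**Proof.** For $k=0$, each coordinate takes fewer than $t$ values, so $c_0=t^w$ suffices.

Let $k\ge1$, and let $F(n)$ be the largest possible size of $E$. Fix an integer $T\ge\max\{2,2c_{k-1}\}$. Given an admissible $E\subseteq\{0,\dots,Tn-1\}^w$, divide the cube into blocks of side $T$. The set of occupied blocks has no $(k+1,t)$-grid, so at most $F(n)$ blocks are occupied.

Call a block *rich* if its intersection with $E$ has a $(k,t)$-grid. By induction, every other block contains at most $c_{k-1}T^{k-1}$ points of $E$.

For each rich block, choose such a grid. Record its $k$ coordinates, the position of the block in those coordinates, and the cuts between its intervals. There are at most $2^wn^k2^{Tk}$ possible records.

Blocks sharing a record occupy fewer than $t$ positions in each remaining coordinate. Otherwise, cutting between these positions would give a $(k+1,t)$-grid in $E$. Thus at most $t^w$ blocks share a record, and
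$$F(Tn)\le c_{k-1}T^{k-1}F(n)+c'n^k,\qquad c'=(2tT)^w2^{Tk}.$$
It follows that $F(Tn)/(Tn)^k\le F(n)/(2n^k)+c'$. So $F(n)/n^k$ is bounded on powers of $T$. Monotonicity of $F$ extends the bound to all $n$. ∎

## Appendix B. Proofs for Results in Section 5

### B.1 Reduction to Binary Search

Let $V\subseteq\mathbb C[U]$ and $S\subseteq U$. For $y\in\{-1,+1\}$, a *$y$-star* in $(V,S)$ consists of $h_1,\dots,h_t\in V$ and $x_1,\dots,x_t\in S$ with $h_i(x_j)=y$ exactly when $i\ne j$.

Let $\sigma_y(V,S)$ be the largest size of a $y$-star, and put $\sigma(V,S)=\sigma_+(V,S)+\sigma_-(V,S)$. This quantity is monotone in both arguments. It is at least $2$ if $S$ meets $\operatorname{DIS}(V)$.

In a $y$-star of size $t$, the first $t-1$ points form a star set centered at $h_t$. Therefore $\sigma(V,S)\le2\mathfrak s+2=\sigma$.

**Lemma 12.** Let $x_1,\dots,x_r\in S$ be a longest sequence with
$$\emptyset\subsetneq V_{x_1}\subsetneq\dots\subsetneq V_{x_r}\subsetneq V.$$
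Let $W$ be the set of members of $V$ agreeing with a given $f\in V$ on this chain. Then $S\cap\operatorname{DIS}(W)$ is a union of at most $\sigma(V,S)$ sets $S'$, each satisfying $\sigma(W,S')\le\sigma(V,S)-1$.

**Proof.** Put $A_0=\emptyset$, $A_i=V_{x_i}$ and $A_{r+1}=V$. Then $W=A_{i+1}\setminus A_i$ for some $i$.

Let $x\in S\cap\operatorname{DIS}(W)$. If $A_i\subseteq V_x\subseteq A_{i+1}$, both inclusions are strict, and the chain can be lengthened. So either some $h\in A_i$ has $h(x)=-1$, or some $h\in V\setminus A_{i+1}$ has $h(x)=+1$.

The points of the first kind are covered by the sets
$$S_h=\{x\in S\cap\operatorname{DIS}(W):h(x)=-1\},\qquad h\in A_i.$$
In a minimal subcover, each set has a point belonging to no other. These points and the corresponding classifiers form a $(+1)$-star. The subcover thus has at most $\sigma_+(V,S)$ members.

For each such $h$, we have $h(x_i)=+1$ and $h=-1$ on $S_h$, while every member of $W$ labels $x_i$ by $-1$. Adjoining $(h,x_i)$ therefore lengthens any $(-1)$-star in $(W,S_h)$. Hence $\sigma_-(W,S_h)\le\sigma_-(V,S)-1$.

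For points of the second kind, exchange the signs and use $x_{i+1}$ in place of $x_i$. This gives at most $\sigma_-(V,S)$ further sets, each with smaller $\sigma_+$. ∎

**Proof of Theorem 3.** Begin with $V=\mathbb C[U]$ and $\mathcal S=\{U\}$. While $|V|>1$, perform the following round.

1. For each $S\in\mathcal S$, choose a chain as in Lemma 12.
2. Visit these chains in uniformly random order. Search a chain unless its labels are already determined, updating $V$ after each search.
3. Replace each $S$ by the sets from Lemma 12, applied to the version space at the start of the round.

A chain remains a chain when $V$ shrinks, so Step 2 is valid. After $j$ rounds, $\mathcal S$ has at most $\sigma^j$ members, these cover $\operatorname{DIS}(V)$, and each satisfies $\sigma(V,S)\le\sigma-j$. Another round can begin only if $j\le\sigma-2$. The procedure therefore determines $f$, and $N\le\sum_{j=0}^{\sigma-2}\sigma^j\le\sigma^\sigma$.

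Now fix a round, with $V$ denoting its initial version space. For a set $I$ of its chains, call $q\in I$ *essential* if some $h_q\in V$ agrees with $f$ on all other chains in $I$, but differs from $f$ at a point $x_q$ of $q$. The points $x_q$ form a star set centered at $f$. Thus $I$ has at most $\mathfrak s$ essential chains.

Generate the random order from its last position to its first. Given the later positions, the chain in position $i$ is uniform among the first $i$ chains. It is searched exactly when it is essential among them. This has conditional probability at most $\mathfrak s/i$.

If the round has $m$ chains and makes $N'$ searches, successive conditioning gives
$$\mathbb EN'\le\mathfrak s(1+\ln m),\qquad
\mathbb E4^{N'}\le\prod_{i=1}^m\left(1+\frac{3\mathfrak s}{i}\right)\le e^{3\mathfrak s(1+\ln m)}.$$
These bounds hold conditionally on earlier rounds. Since $\sum_{j=0}^{\sigma-2}\mathfrak s(1+j\ln\sigma)\le B$, both moment bounds follow.

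For the converse, let $U$ be a star set and let the target be its center. The classifier $h_i$ remains consistent until $x_i$ appears in a searched chain. Two such unsearched points with the same target label have incomparable sets $V_x$. Each chain therefore contains at most two unsearched points. ∎

### B.2 From Searches to Labels

Consider one search, and a positive weighting of the current version space. The possible outcomes are linearly ordered. Let $p_1,\dots,p_r$ be their normalized weights. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $p_i$, with midpoints $\theta_i$.

Write $p_*$ and $\theta_*$ for the values belonging to the true outcome. Any question "is $\theta_*\le u$?" either has a known answer or is answered by one label on the chain.

**Lemma 13.** For every positive probability mass function $\mu$ on $\mathbb C[U]$, there is a deterministic strategy identifying each $f$ from at most $\log(1/\mu(f))+5B$ noiseless labels.

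**Proof.** By Theorem 3, the random choices of the procedure can be fixed so that its numbers of searches $N(f)$ satisfy
$$Z=\sum_f\mu(f)4^{N(f)}\le e^{3B}.$$
Use the weights $\mu'(f)=\mu(f)4^{N(f)}/Z$, and perform each search by bisecting $[0,1]$. All other midpoints are more than $p_*/2$ from $\theta_*$, so the search takes at most $\log(1/p_*)+2$ labels. The successive values of $p_*$ multiply to $\mu'(f)$. The total is at most
$$\log\frac1{\mu'(f)}+2N(f)=\log\frac1{\mu(f)}+\log Z\le\log\frac1{\mu(f)}+5B.\qquad∎$$

Let $S_n$ be a sum of $n$ independent variables, each equal to $\log(2\beta)$ with probability $\beta$, and to $\log(2-2\beta)$ otherwise. Each summand has mean $\kappa$ and variance $v$.

**Lemma 14.** Suppose points of $U$ can be queried repeatedly, and each answer is wrong with conditional probability at most $\beta$. For every positive probability mass function $\mu$ on $\mathbb C[U]$, $n\ge1$ and $\xi\in(0,1)$, there is a strategy using at most $n$ queries whose probability of failing to identify $f$ is at most
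$$\xi+\mathbb P\left(S_n\le\log\frac1{\mu(f)}+\sigma^\sigma\log\frac{4n}{\xi}\right).$$

**Proof.** Put $K=n/\xi$. Run the procedure of Theorem 3 with weights $\mu$, implementing each search as follows.

Start with the density $w=1$ on $[0,1]$. At each step, let $u$ be its median and ask whether $\theta_*\le u$. Multiply $w$ by $2-2\beta$ on the indicated side and by $2\beta$ on the other. It remains a probability density. Stop the search, with outcome $j$, when
$$p_jw(\theta_j)\ge2K$$
for some $j$. Questions with known answers count as steps. Abort the whole procedure after $n$ steps.

*Wrong outcomes.* Suppose all earlier searches were correct, and let $j$ be a wrong outcome of the current search. Let $H_j$ be the half of $I_j$ facing $\theta_*$. Define
$$Z_j=\frac1{|H_j|}\int_{H_j}\frac{w(\theta_j)}{w(y)}\,dy.$$
If a question separates $\theta_j$ from $y\in H_j$, its true answer favors $y$. If the error probability is $\beta'\le\beta$, the expected multiplier of $w(\theta_j)/w(y)$ is
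$$(1-\beta')\frac{\beta}{1-\beta}+\beta'\frac{1-\beta}{\beta}\le1.$$
Other questions leave the ratio unchanged. Thus $Z_j$ is a nonnegative supermartingale. It equals $1$ until a median first falls in the interior of $I_j$, and from then on it reaches $K$ with conditional probability at most $1/K$.

Since $\int_{H_j}w\le1$, Cauchy–Schwarz gives $Z_j\ge p_jw(\theta_j)/2$. Stopping with outcome $j$ therefore requires $Z_j\ge K$. Each step visits the interior of at most one interval. The probability of any wrong outcome is consequently at most $n/K=\xi$.

*Running time.* Score a correct answer by $\log(2-2\beta)$ and a wrong answer by $\log(2\beta)$. The score accumulated within a search is $\log w(\theta_*)$. By the stopping rule, it never exceeds $\log(4K/p_*)$.

If all completed searches are correct and the procedure is unfinished after $n$ steps, its total score is therefore at most $\log(1/\mu(f))+\sigma^\sigma\log(4K)$. Couple the errors below independent Bernoulli$(\beta)$ variables. Under this coupling the score of $n$ steps is at least $S_n$, which proves the claim. ∎

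### B.3 Finite Star Number and a Fixed Marginal

**Proof of Theorem 4.**

*Realizable lower bound.* Fix the pool and the algorithm's randomness. With $n$ labels there are at most $2^n$ possible outputs, and each succeeds for at most one member of a $2\varepsilon$-packing. Hence $2^n\ge(1-\delta)M_P(2\varepsilon)$. Part 3 of Lemma 9 gives $n\ge L-O(1)$.

*Agnostic and realizable upper bounds.* Put $\xi=\delta/4$, $\rho=\nu+\varepsilon$ and $m=\lfloor\xi/\rho\rfloor$. Fix $f\in\mathbb C$ whose error is within $\varepsilon/2$ of the infimum. With probability at least $1-\xi$, all labels in a pool $U$ of $m$ points agree with $f$.

By Lemmas 9 and 13, with probability at least $1-3\xi$ we identify $f|_U$ using $L+O(1)$ labels, and the region $R=\operatorname{DIS}(V_{U,f})$ has mass $p\le\mathfrak s\rho/\xi^2$. We then know $f$ outside $R$.

If $p\le\varepsilon/2$, any prediction on $R$ suffices. Otherwise, apply (F6) on $R$ with accuracy $\varepsilon/(2p)$, noise bound $\min\{1,\rho/p\}$ and failure probability $\xi$. The combined classifier has error at most $\operatorname{er}(f)+\varepsilon/2$.

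The first term of (F6) is $\lesssim d\rho^2/\varepsilon^2$. Since $p/\varepsilon=O(\rho/\varepsilon)$, the second is at most $\rho^2/\varepsilon^2+O(1)$. This proves the agnostic bound. Taking $\nu=0$ proves the realizable bound.

*A normal approximation.* For bounded noise, we may assume $L$ is large. Indeed, the lower bound is trivial for bounded $L$, and the upper-bound argument below uses only $\log M_P(\varepsilon)\le L$.

Fix constants $c\in\mathbb R$ and $c'\ge0$. Let $n=\lceil\Psi(L)+c\log L\rceil$ and $|x-L|\le c'\log L$. Then
$$n\kappa-z\sqrt{nv}=L+c\kappa\log L+O(1).$$
The Berry–Esseen theorem gives
$$\mathbb P(S_n\le x)=\Phi\left(-z+\frac{x-L-c\kappa\log L+O(1)}{\sqrt{nv}}\right)+O(L^{-1/2}).$$
For large $L$, it follows that
$$
\begin{aligned}
\mathbb P(S_n\le x)&\le\delta-5/L&&\text{if }c\kappa\ge c'+1,\\
\mathbb P(S_n\le x)&\ge\delta+5/L&&\text{if }c\kappa\le-c'-1.
\end{aligned}\tag{1}
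$$

*Bounded-noise upper bound.* Put $\xi=1/L$, and take a pool $U$ of $m=\lceil\mathfrak s/(\xi\varepsilon)\rceil$ points. By Lemma 9, except with probability $2\xi$,
$$P(\operatorname{DIS}(V_{U,f^\star}))\le\varepsilon,\qquad \log\frac1{\mu(f^\star|_U)}\le L+O(\log L).$$

Choose a sufficiently fine cover by (F4). Lemma 10 simulates $n$ repeated queries at each point of $U$, at an additional failure probability of at most $\xi$. The ideal answers have error probability at most $\beta$, because $\bar\gamma\ge1-2\beta$.

Run Lemma 14, and return a member of $\mathbb C$ with the labeling found. The total failure probability is at most
$$4/L+\mathbb P(S_n\le L+c'\log L),$$
where, for large $L$, the constant $c'$ does not depend on $c$. By (1), this is at most $\delta$ for a suitable $c$.

*Bounded-noise lower bound.* Let $F$ be a maximum $2\varepsilon/(1-2\beta)$-packing. Lemma 9 gives $\log|F|=L+O(1)$. Choose the target from $F$, and flip each label independently with probability $\beta$. We may assume the algorithm requests exactly $n$ distinct labels.

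Fix the pool and its randomness. Under target $h$, an answer sequence $y$ has probability $2^{-n+S(h,y)}$, where $S(h,y)$ is its score as in Lemma 14. This score has the law of $S_n$. Each sequence produces an output that succeeds for at most one member of $F$. Therefore
$$\sum_{h\in F}\mathbb P_h(\text{success and }S(h,y)\le x)\le2^x.$$
Success probability $1-\delta$ thus requires $\mathbb P(S_n\le x)\le\delta+2^x/|F|$. Take $x=\log|F|-\log L$. For a sufficiently negative constant $c$, this contradicts (1). ∎

### B.4 The Threshold Rank

**Proof of Theorem 5.** Write $k=k_T$. For $k\ge1$, threshold grids give $\Pi(m)\ge(\lfloor m/k\rfloor+1)^k$. For $k=0$, the lower bound is trivial.

Choose $t$ such that no threshold grid has rank $k+1$ and side $t$. For $|U|\le m$, join $h\in\mathbb C[U]$ to $x\in U$ when $h(x)=+1$. Induced matchings in this graph and in its bipartite complement are $y$-stars, so they have size at most $\mathfrak s+1$.

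By (F7), there are partitions $V_1,\dots,V_w$ of $\mathbb C[U]$ and $U_1,\dots,U_w$ of $U$, with $w$ depending only on $\mathfrak s$, such that the positive sets of the members of $V_i$ are nested on each $U_j$.

Fix $i$, and order each $U_j$ so that these positive sets are initial segments. Encode each $h\in V_i$ by the vector of their lengths. This is an injection into $\{0,\dots,m\}^w$.

The image has no $(k+1,t+1)$-grid. Otherwise, in each selected coordinate $j$, let $J_0<\dots<J_t$ be the intervals of that grid. Select the points of $U_j$ in positions $\min J_1,\dots,\min J_t$. These positions exist because every interval contains an attained length. The selected points form a threshold grid of rank $k+1$ and side $t$, a contradiction.

Lemma 11 now gives $|V_i|=O(m^k)$. Hence $\Pi(m)=O(m^k)$.

For the upper bounds on label complexity, run the algorithms of Theorem 4 with $\mu$ uniform on $\mathbb C[U]$. This choice does not depend on $P$. With $L=k\log(1/\varepsilon)$, the value of $\log(1/\mu(f))$ is at most $L+O(1)$ for the agnostic pool, and at most $L+O(\log(L+2))$ for the bounded-noise pool. Those are the estimates that the proofs require.

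For the lower bounds, we may assume $k\ge1$ and $\varepsilon<1/k$. Let $P$ be uniform on a threshold grid of rank $k$ and side $t=\lceil1/(k\varepsilon)\rceil-1$. Each point has mass greater than $\varepsilon$, so
$$(t+1)^k\le M_P(\varepsilon)\le\Pi(kt).$$
Thus $\log M_P(\varepsilon)=k\log(1/\varepsilon)+O(1)$, and Theorem 4 applies. ∎

### B.5 The Needle Rank

In this subsection $k=k_N\ge1$. Let $G\subseteq\mathbb C$ be finite, let $h_0\in G$ and $r\in(0,1)$, and define
$$\mathcal D=\bigl\{\{h\ne h_0\}:h\in G,\ P(h\ne h_0)\le r\bigr\}.$$
A tuple is *covered* if all its entries lie in one member of $\mathcal D$. For a tuple $T$ of length $j\le k+1$, let $\phi(T)$ be the probability that appending $k+1-j$ independent points from $P$ gives a covered tuple.

**Lemma 15.** There are $c_1,c_2>0$, depending only on $\mathbb C$, such that $\phi(\emptyset)<\theta^{k+1}$, where $\theta=c_1r^{c_2}$.

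**Proof.** Choose $t\ge1$ such that no needle grid has rank $k+1$ and side $t$. Draw independent points $X_{i,j}$ for $1\le i\le k+1$ and $0\le j\le t$. There are $q=(t+1)^{k+1}$ transversals, each taking one point from every row.

All transversals are covered with probability at least $\phi(\emptyset)^q$. To see this, start with one point in each row and enlarge the rows one at a time. Given the other rows, the points of the enlarged row meet their requirements independently. Jensen's inequality therefore bounds the new probability below by the $(t+1)$-st power of the old one.

For each covered transversal, choose a covering set using only that transversal's points. Any other specified array point belongs to this set with probability at most $r$. The probability that some chosen set contains an extra array point is thus at most $q(k+1)(t+1)r$.

If all transversals are covered and no chosen set contains an extra point, the array points are distinct. Deleting column $0$ then gives a needle grid of rank $k+1$ and side $t$, with base labels $h_0$. This is impossible. Hence
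$$\phi(\emptyset)^q\le q(k+1)(t+1)r,$$
which proves the lemma. ∎

Call a tuple $T$ of length $j$ *light* if $\phi(T)<\theta^{k+1-j}$. The empty tuple is light, and a light tuple of length $k+1$ is not covered. For light $T$ of length at most $k$, put
$$R_T=\{x:(T,x)\text{ is not light}\}.$$
This is a union of cells of $G$. Since $\phi(T)=\mathbb E\phi(T,X)$, Markov's inequality gives
$$P(R_T)\le\theta.\tag{2}$$

We next describe a test for whether $g(x)\ne h_0(x)$, using the ideal labels of Lemma 10. Fix an integer $b\ge1$. Start a walk at $0$, moving up when a label for $x$ differs from $h_0(x)$ and down otherwise. *Accept* at $b$ and *reject* at $-1$.

**Lemma 16.** Let $q$ be the acceptance probability and $\ell$ the expected number of labels, and write $\bar\gamma=\bar\gamma(x)$.

- If $g(x)\ne h_0(x)$, then $q\ge\bar\gamma$ and $\ell\le(b+1)^2q$.
- If $g(x)=h_0(x)$, then $q\le e^{-b\bar\gamma}/b$ and $\ell\le2/(\bar\gamma+1/(3b))$.

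**Proof.** The case $\bar\gamma=1$ is immediate. Otherwise, put $\zeta=(1-\bar\gamma)/(1+\bar\gamma)\le e^{-2\bar\gamma}$. The gambler's ruin formula gives, in the two cases respectively,
$$q=\frac1{\sum_{i=0}^b\zeta^i}\ge1-\zeta\ge\bar\gamma,\qquad
q=\frac1{\sum_{i=0}^b\zeta^{-i}}\le\frac{\zeta^{b/2}}{b+1}.$$

For a nonnegative walk $Z$ with steps $\pm1$ and nonnegative drift, $Z^2$ increases by at least $1$ per step in conditional expectation. In the first case, let $Z$ be the distance from $-1$. Optional stopping gives $\ell\le(b+1)^2q$.

In the second case, let $Z$ be the distance from $b$. This gives $\ell\le(b+1)^2-b^2\le3b$. Wald's identity also gives $\bar\gamma\ell\le1$. Adding this to $\ell/(3b)\le1$ proves the last bound. ∎

**Proof of Theorem 6.**

*Upper bounds.* The realizable case is $\mathrm{BE}(0)$. Under benign noise with $\nu>\varepsilon^{1/4}$, (F6) already gives the result for small $\varepsilon$. We therefore assume $\nu\le\varepsilon^{1/4}$ in that model, and set $\nu=0$ in the other models.

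In each case there is a set $Z$ and a constant $\Gamma\ge1$ such that
$$P(Z)\le4\nu,\qquad \int_{\mathcal X\setminus Z}\frac{dP}{\gamma}\le\Gamma.\tag{3}$$
For benign noise, take $Z=\{\gamma\le1/2\}$ and $\Gamma=2$. For bounded noise, take $Z=\emptyset$ and $\Gamma=1/(1-2\beta)$. For Tsybakov noise, take $Z=\emptyset$ and
$$\Gamma=\int_0^\infty\min\{1,(A/u)^{\alpha/(1-\alpha)}\}\,du=\frac{A\alpha}{2\alpha-1}.$$
We prove an upper bound $\lesssim k\Gamma/\varepsilon+d\nu^2/\varepsilon^2$. Put $\xi=\delta/6$.

*Stage 1: a rough approximation.* Let $h_0$ minimize empirical error on $\lceil\varepsilon^{-1/2}\rceil$ labeled examples. By (F3), with probability at least $1-\xi$ its excess error is $O(\varepsilon^{1/4})$. By (3) and Cauchy–Schwarz,
$$P(h_0\ne f^\star)\le4\nu+\sqrt{\Gamma\,(\operatorname{er}(h_0)-\operatorname{er}(f^\star))}=O(\varepsilon^{1/8}).$$

Use (F4) to obtain a $\tau$-cover $G$, with $\tau\le\varepsilon/4$, and add $h_0$ to it. For the analysis, fix $g\in G$ with $P(g\ne f^\star)\le\tau$. Take $r=\varepsilon^{1/10}$. For small $\varepsilon$, the set $D=\{g\ne h_0\}$ belongs to $\mathcal D$.

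*Stage 2: locating the mistakes.* Put
$$m=\left\lceil\frac{2k}{\xi\varepsilon}\right\rceil,\qquad b=\left\lceil\frac\nu\varepsilon+\varepsilon^{-1/2}\right\rceil.$$
Maintain a list of accepted points, initially empty. Let $R$ always denote the union of $R_T$ over all light tuples $T$ of length at most $k$ with entries in the list. Process $m$ fresh points in order. Skip a point if it lies in $R$. Otherwise, apply the test and add the point to the list if it is accepted.

We first analyze this stage with ideal labels and no limit on their number.

At most $k$ points of $D$ are accepted. Indeed, let $T$ be the tuple of those accepted so far. Initially $T$ is light. The next such point lies outside $R_T$, so appending it keeps $T$ light. But $T$ is covered by $D$, so it cannot reach length $k+1$.

Let $e_i$ be the value of $\int_{D\setminus R}\gamma\,dP$ after $i$ points have been processed. The set $D\setminus R$ is a union of cells. By Lemma 16, the next trial therefore accepts a point of $D$ with conditional probability at least $e_i$. As $e_i$ is nonincreasing, $m\,\mathbb Ee_m\le k$. With probability at least $1-\xi$, the final region satisfies
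$$\int_{D\setminus R}\gamma\,dP\le\varepsilon/2.\tag{4}$$

For points outside $D$, both bounds in Lemma 16 are convex in $\bar\gamma$. Jensen's inequality and (3) bound their expected cost per trial by
$$\mathbb E\frac2{\gamma+1/(3b)}\le2\Gamma+24\nu b,$$
and their acceptance probability per trial by
$$\frac{\mathbb Ee^{-b\gamma}}b\le\frac\Gamma{b^2}+\frac{4\nu}b\le(\Gamma+4)\varepsilon.$$
Thus, with probability at least $1-\xi$, the list has length at most $k+m(\Gamma+4)\varepsilon/\xi=O(1)$. It then generates only $O(1)$ tuples. By (2) and Lemma 15,
$$p:=P(R)=O(\varepsilon^c)\tag{5}$$
for some $c>0$ depending only on $\mathbb C$.

By Lemma 16, the expected cost on points of $D$ is at most $(b+1)^2$ times the expected number of their acceptances. The total expected cost is therefore at most
$$m(2\Gamma+24\nu b)+k(b+1)^2\lesssim k\left(\frac\Gamma\varepsilon+\frac{\nu^2}{\varepsilon^2}\right).$$
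Give this stage a budget $n$ equal to $1/\xi$ times the left side, rounded up. It is exceeded with probability at most $\xi$.

Neither $m$ nor $n$ depends on $\tau$. We may therefore choose $\tau$ and the cover so that (F4) and the coupling in Lemma 10 together fail with probability at most $\xi$. This transfers the analysis to the actual labels.

*Stage 3: learning on $R$.* If $p\le\varepsilon/4$, return $h_0$. Otherwise, learn on $R$ with accuracy $\varepsilon/(4p)$ and failure probability $\xi$, and predict with $h_0$ outside $R$. In either case, (4) bounds the total excess error by $\varepsilon/4+\varepsilon/2+\tau\le\varepsilon$.

Under benign noise, the conditional Bayes error is at most $\nu/p$. By (F6) and (5), this stage costs $\lesssim d\nu^2/\varepsilon^2+o(1/\varepsilon)$ labels.

Under Tsybakov noise, the conditional distribution belongs to $\mathrm{TN}(a/p^{1-\alpha},\alpha)$. By (F5) and (5), the cost is
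$$O\left(\frac{p^{2-1/\alpha}}{\varepsilon}\operatorname{polylog}(1/\varepsilon)\right)=o(1/\varepsilon),$$
because $\alpha>1/2$. The same estimate covers bounded noise, since $\mathrm{BN}(\beta)\subseteq\mathrm{TN}(a,3/4)$ for some $a$ depending on $\beta$.

There are six failure events, each of probability at most $\xi$. Since $k\le d$, the upper bounds follow.

*Lower bounds.* Fix $\gamma_0\in(0,1/2]\cup\{1\}$. Let $P$ be uniform on a needle grid of rank $k$ and side $t=\lfloor\gamma_0/(8\varepsilon)\rfloor$.

Choose $u_1,\dots,u_k$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,t\}$. Let the target be the classifier indexed by $u$, and let each label agree with it with probability $(1+\gamma_0)/2$.

Consider an algorithm using $n\le kt/(12\gamma_0^2)$ labels. Let $n_{i,j}$ be its expected number of requests at $x_{i,j}$, conditional on $u_i=0$. Since each of these conditioning events has probability $1/2$, we have $\sum_{i,j}n_{i,j}\le2n$.

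Let $Q_{i,j}$ be the joint law of the other coordinates of $u$ and the algorithm's entire run, given $u_i=j$. If $\gamma_0\le1/2$, the chain rule gives
$$\operatorname{KL}(Q_{i,0}\|Q_{i,j})\le n_{i,j}\gamma_0\ln\frac{1+\gamma_0}{1-\gamma_0}\le3\gamma_0^2n_{i,j}.$$
Pinsker's and Jensen's inequalities imply
$$\frac1{kt}\sum_{i=1}^k\sum_{j=1}^t\operatorname{TV}(Q_{i,0},Q_{i,j})\le\sqrt{\frac{3\gamma_0^2n}{kt}}\le\frac12.$$
If $\gamma_0=1$, the two runs can be coupled to agree until $x_{i,j}$ is queried. Their total variation distance is then at most $n_{i,j}$, so the average is again at most $1/2$.

Let $E_i$ be the event that the output agrees with the base labels throughout row $i$. The output differs from the target somewhere in that row with probability at least
$$\frac12Q_{i,0}(E_i^c)+\frac1{2t}\sum_{j=1}^tQ_{i,j}(E_i)
\ge\frac12\left(1-\frac1t\sum_{j=1}^t\operatorname{TV}(Q_{i,0},Q_{i,j})\right).$$
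The expected fraction of wrong rows is thus at least $1/4$. With probability at least $1/7>\delta$, this fraction exceeds $1/8$. The excess error then exceeds $\gamma_0/(8t)\ge\varepsilon$.

Every successful algorithm therefore needs at least
$$(1-o(1))\frac{k}{96\gamma_0\varepsilon}$$
labels.

Taking $\gamma_0=1$ handles the realizable case, and hence bounded noise with $\beta<1/4$. For $\beta\ge1/4$, take $\gamma_0=1-2\beta$. For Tsybakov noise, take $\gamma_0=1/A\le1/2$; the resulting distributions belong to $\mathrm{TN}(a,\alpha)$. For benign noise, combine the realizable bound with the lower bound in (F6). ∎

**Proof of Corollary 7.** If $\mathfrak s=\infty$, apply Theorem 6 and note that $k_T\log(1/\varepsilon)=o(1/\varepsilon)$. If $\mathfrak s<\infty$, then $k_N=0$. Since $\mathbb C$ is infinite, $\Pi$ is unbounded, so Theorem 5 gives $k_T\ge1$. Its agnostic upper bound and realizable lower bound, together with the lower bound in (F6), prove the claim. ∎
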